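# Summarizing Unaggregated Vector-Weighted Data: Near-Optimal Space for Every Sum Aggregate

Claude

*Autonomous unpublished manuscript*

## Abstract

In many data sources each key has a vector of weights that is never seen whole, because it is the sum of many updates. We consider $n$ keys with weight vectors $w(i)\in\{0,\dots,M\}^d$ and the aggregate $F=\sum_i f(w(i))$, where $f$ is an arbitrary nonnegative function with $f(0)=0$.

We show that one shortest-path quantity, defined from the values of $f$, governs the memory needed to estimate $F$ to relative error $\varepsilon$ in one pass. Our upper and lower bounds match up to a factor $\mathrm{poly}(d,1/\varepsilon,\log nM)$ and a constant-factor change in $\varepsilon$. The lower bound also holds without deletions if weights up to $nM$ are allowed. The upper bound is attained by a linear summary that depends on $f$ only through its size. It is computed separately for each of the $d$ weight assignments, and it yields coordinated samples that are approximately weighted by $f$. The bounds concern memory and not query time.

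For every fixed $d$ we obtain one-pass and multi-pass zero-one laws for subpolynomial memory that cover all such functions. The previous laws were for $d=1$ and excluded the nearly periodic functions.

## 1 Introduction

Traffic measured in several periods, requests served at several locations, and records with several numeric attributes are all described by multiple *weight assignments* over one set of *keys*. Typical queries sum, over keys, a function $f$ of the weight vector, such as its maximum, minimum or range.

Cohen, Kaplan and Sen [10] showed how to estimate such sums from coordinated weighted samples. Their data is *aggregated*: the weight of a key in an assignment is available in one piece. Raw data is often *unaggregated*. The byte count of an IP flow, for example, is spread over its packets. They left the summarization of unaggregated vector weights open. They also noted a difficulty with *dispersed* weights, where assignments are processed separately. The best sample for a query is weighted by $f$ itself, and in general such a sample cannot be computed scalably.

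This raises two questions. How large must a summary of unaggregated data be to support a given $f$? And is anything lost by requiring that it handle dispersed weights and produce a weighted sample? The first question goes back to Alon, Matias and Szegedy [1], and the known answers are incomplete even for one assignment.

### Contributions

Think of adding or subtracting a weight vector $y$ as a step. At scale $r$, give this step the length
$$\sqrt{f(y)/r+1/n}.$$
Let $L$ be the length of a shortest path, at scale $f(x)$, from a vector $x$ to a vector $v$ with $f(v)<(1-\varepsilon)f(x)$, minimized over $x$ and $v$. The *sensitivity* of $f$ is $\kappa(\varepsilon)=1/L^2$. The following results hold for every $f\ge0$ with $f(0)=0$, for final weights in $\{0,\dots,M\}$, and for $\varepsilon\le1/8$.

- **One summary for all functions.** A linear summary of $O(\varepsilon^{-2}Kd^2\log^5(nM))$ bits supports each $f$ with $\kappa(\varepsilon/3)\le K$. It allows dispersed weights and deletions. It yields an approximately $f$-weighted sample, and it estimates the sum over a subpopulation to within $\varepsilon F$. The function and the subpopulation may be specified afterwards (Theorems 5.1 and 5.2).

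- **A nearly matching lower bound.** Every one-pass algorithm that handles deletions needs $\Omega(\varepsilon\,\kappa(3\varepsilon))$ bits just to estimate $F$. Without deletions, and with weights up to $nM$, it needs $\Omega(\varepsilon\,\kappa(6\varepsilon))$ bits (Theorem 6.2). The bounds cover the whole range from polylogarithmic to linear memory.

- **Zero-one laws without exceptions.** For fixed $d$ we characterize the functions that need only subpolynomial memory at every fixed accuracy, in one pass and in a constant number of passes (Theorem 8.1).

The summary is a subsampled CountSketch, and what is new is how it is read. We measure the noise in a counter by the path length above, so noise that is numerically huge can still be short. Lemma 3.1 shows that, for any such notion of length, noise accumulates like a sum of squares up to a factor $O(d\log nM)$.

**Organization.** Section 2 discusses related work and Section 3 collects tools. Section 4 defines the model and the summary, and Section 5 derives the estimators. Section 6 proves the lower bounds, Section 7 treats multiple passes, and Section 8 gives the zero-one laws and examples.

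## 2 Related work

**Functions of one weight.** Braverman and Ostrovsky [8] characterized the monotone functions whose sums can be estimated in polylogarithmic space. Braverman and Chestnut [6] treated decreasing functions. The closest work is by Braverman, Chestnut, Woodruff and Yang [7], who gave one-pass and two-pass laws for subpolynomial space. Their laws cover the functions of one variable outside a class that they call nearly periodic. Their lower bounds for short linear combinations of frequencies anticipate the role of signed sums here.

**Functions of a vector.** Guha, Indyk and McGregor [14] showed that divergences that are not shift invariant need large sketches. Their obstruction corresponds to a path of one step. Pettie and Wang [21] sketch the characteristic exponents of Lévy processes in any dimension, including some nearly periodic functions. This gives a sufficient condition for small space.

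**Other characterizations.** Sketchability has been characterized for norms [3], and streaming space for symmetric norms [5]. Li, Nguyen and Woodruff [18] convert general algorithms to linear sketches, but need them to be correct on extremely long streams with deletions. For sum aggregates, Corollary 6.3 starts from an algorithm that handles only insertions.

**Techniques.** The summary combines CountSketch [9] with the subsampling of Indyk and Woodruff [15], a combination that also underlies [7, 8]. Andoni, Krauthgamer and Onak [2] analyze vector counters through the type of a normed space, and Lemma 3.1 plays that role here. Weighted samples are extracted from linear sketches in [2, 11]. Our lower bound is a weighted version of the information argument for multiparty disjointness [4, 13, 16].

## 3 Preliminaries

**Poisson samples and adjusted weights.** Each key has an independent *seed* $u(i)$, uniform in $(0,1]$. The Poisson sample of weights $g_i\ge0$ with threshold $\theta>0$ is $\{i:g_i\ge\theta u(i)\}$. Samples that use the same seeds are *coordinated*. The Horvitz–Thompson adjusted weight is
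$$a_\theta(g,u)=\max\{g,\theta\}\cdot\mathbf 1[g\ge\theta u].$$
It is nondecreasing in $g$. For uniform $u$ it has mean $g$ and variance at most $\theta g$.

**Seminorms.** A *seminorm* on $\mathbb Z^d$ is a nonnegative function with $\|0\|=0$, $\|-z\|=\|z\|$ and $\|z+z'\|\le\|z\|+\|z'\|$. We do not require homogeneity. A *lazy sign* is the difference of two independent fair bits.

**Lemma 3.1.** *Let $\|\cdot\|$ be a seminorm, and let $x_1,\dots,x_m\in\mathbb Z^d$ have at most $N$ distinct subset sums. For independent lazy signs $\xi_j$,*
$$\mathsf E\Big\|\sum_j\xi_jx_j\Big\|\le\Big(2\ln N\sum_j\|x_j\|^2\Big)^{1/2}.$$

*Proof.* Put $\sigma^2=\sum_j\|x_j\|^2$. The case $\sigma=0$ is trivial. Let $Y$ be the sum of a uniformly random subset of the $x_j$, and choose $v$ with $\Pr[Y=v]\ge1/N$. Adding or removing $x_j$ changes $g=\|Y-v\|$ by at most $\|x_j\|$. The bounded differences inequality [19] gives $\Pr[g\le\mathsf Eg-a]\le e^{-2a^2/\sigma^2}$ for $a\ge0$.

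Take $a=\mathsf Eg$. Since $\Pr[g=0]\ge1/N$, we get $\mathsf Eg\le\sigma\sqrt{(\ln N)/2}$. The sum in the lemma is distributed as $Y-Y'$ for an independent copy $Y'$, and $\|Y-Y'\|\le\|Y-v\|+\|Y'-v\|$. ∎

**Hellinger distance.** Let $h^2(P,P')=1-\sum_\pi\sqrt{P(\pi)P'(\pi)}=\frac12|\sqrt P-\sqrt{P'}|^2$, where $|\cdot|$ is the Euclidean norm. We use two standard facts [4]. Total variation distance satisfies $\mathrm{TV}^2\le2h^2$. If a fair bit selects $P$ or $P'$, then a sample from the selected distribution has at least $h^2(P,P')$ bits of mutual information with the bit.

The next inequality is due to Jayram [16]. We include its short proof.

**Lemma 3.2.** *Suppose that distributions $P_U$, for $U\subseteq[t]$, have the form $P_U(\pi)=\prod_{j=1}^t g_j(\pi,\mathbf 1[j\in U])$. Then*
$$h^2(P_\emptyset,P_{[t]})\le4\sum_j h^2(P_\emptyset,P_{\{j\}}).$$

*Proof.* Put $v_U=\sqrt{P_U}-\sqrt{P_\emptyset}$. For disjoint $U,U'$ we have $P_UP_{U'}=P_\emptyset P_{U\cup U'}$ pointwise, so $|v_{U\cup U'}|=|v_U-v_{U'}|$. For a partition $U_1,\dots,U_m$ of $[t]$ with $m$ even,
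$$\sum_{a<a'}|v_{U_a}-v_{U_{a'}}|^2\le m\sum_a|v_{U_a}|^2 .$$
A random perfect matching of the parts contains each pair with probability $1/(m-1)$. Merging the parts along some matching therefore multiplies $\sum_a|v_{U_a}|^2$ by at most $m/(m-1)$. Start from the singletons, padded with empty sets to a power of two, and merge until one part remains. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. ∎

## 4 Model and summary format

**Data.** There are $n\ge3$ keys and $d$ assignments. An update $(i,b,\Delta)$ adds the integer $\Delta$ to the weight of key $i$ in assignment $b$. Weights start at zero. A stream is *insertion-only* if every $\Delta$ is positive. Unless stated otherwise, the final weight vectors $w(i)$ lie in $Q=\{0,\dots,M\}^d$, where $M\ge1$.

Let $f:\mathbb N^d\to\mathbb R_{\ge0}$ satisfy $f(0)=0$, and assume that $f$ does not vanish on all of $Q$. Write $f_i=f(w(i))$ and $F=\sum_if_i$.

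An *$s$-bit algorithm* keeps $s$ bits between updates. Its computation is unrestricted, and it may use fresh coins and a read-only random string $\omega$. The string models the ideal hash functions assumed in [10]. The algorithm is *$\varepsilon$-accurate* if, on every allowed stream, its output is within $\varepsilon F$ of $F$ with probability at least $2/3$.

**Sensitivity.** For $r>0$ and $z\in\mathbb Z^d$, let
$$\|z\|_r=\min\Big\{\sum_{j=1}^t\sqrt{\frac{f(y_j)}r+\frac1n}\ :\ z=\sum_{j=1}^t\sigma_jy_j,\ \ t\ge0,\ \sigma_j=\pm1,\ y_j\in Q\Big\}.$$
The minimum exists because $Q$ is finite, $Q$ contains the unit vectors, and every step has length at least $n^{-1/2}$. This is a seminorm, and it is nonincreasing in $r$. For $y\in Q$,
$$\|y\|_r^2\le f(y)/r+1/n.\tag{1}$$
For $0<\varepsilon<1$ define
$$\kappa(\varepsilon)=\max_{\substack{x,v\in Q\\ f(v)<(1-\varepsilon)f(x)}}\|x-v\|_{f(x)}^{-2},\qquad\qquad \kappa_0=\max_{\substack{x\in Q\\ f(x)>0}}\|x\|_{f(x)}^{-2}.$$
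Both depend on $f$, $n$ and $M$. They satisfy $n/(n+1)\le\kappa_0\le\kappa(\varepsilon)\le n$.

**The summary.** Given $K,k\ge1$, set
$$N=(nM+1)^d,\quad\Lambda=\lceil\log_2(100n)\rceil,\quad R=\lceil32\ln(100n)\rceil,\quad B=\lceil6\cdot10^4Kk\Lambda\ln N\rceil.$$
The *level* $\ell(i)$ of key $i$ is the integer $\ell\ge1$ with $2^{-\ell}<u(i)\le2^{1-\ell}$. In each row $a\in[R]$, key $i$ has a uniform bucket $\beta_a(i)\in[B]$ and a lazy sign $\xi_a(i)$. All these choices are independent. The summary consists of the vectors
$$C[a,\ell,\beta]=\sum_{i:\ \ell(i)=\ell,\ \beta_a(i)=\beta}\xi_a(i)\,w(i),\qquad a\in[R],\ \ell\in[\Lambda],\ \beta\in[B].$$

The summary is linear in the data. Its $b$th coordinates depend only on assignment $b$, so dispersed assignments need to share only the hash functions. Final entries lie in $[-nM,nM]$ and can be maintained modulo $2nM+1$. The size is therefore
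$$O\big(Kk\,d^2\log^5(nM)\big)\text{ bits}.\tag{2}$$

If $\ell(i)\le\Lambda$, each row with $\xi_a(i)\ne0$ gives a *reading* $\xi_a(i)\,C[a,\ell(i),\beta_a(i)]$ of key $i$. Put $\delta=1/(3\sqrt K)$.

**Lemma 4.1.** *Fix $f$, the data, and $\tau>0$ with $\tau\ge F/k$. Let $r_i=\tau2^{-\ell(i)}$. With probability at least $0.97$:*

1. *every key has level at most $\Lambda$;*
2. $\sum_i\|w(i)\|_{r_i}^2\le200k\Lambda$;
3. *for every key $i$, more than half of its readings $Y$ satisfy $\|Y-w(i)\|_{r_i}\le\delta$.*

*Proof.* Item 1 fails with probability at most $n2^{-\Lambda}\le0.01$. By (1), the sum in item 2, restricted to keys of level at most $\Lambda$, has expectation at most
$$\sum_i\sum_{\ell=1}^\Lambda2^{-\ell}\Big(\frac{2^\ell f_i}{\tau}+\frac1n\Big)\le k\Lambda+1\le2k\Lambda.$$
By Markov's inequality, items 1 and 2 hold together with probability at least $0.98$. Fix seeds for which they hold.

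Consider a key $i$ and a row $a$. Let $Z$ be the contribution of the other keys to the counter of $i$. These keys have the same level as $i$, and hence the same scale $r_i$. Each other key of that level falls in the bucket of $i$ with probability $1/B$. All subset sums lie in $\{0,\dots,nM\}^d$. Lemma 3.1, followed by Jensen's inequality over the buckets, gives
$$\mathsf E\|Z\|_{r_i}\le\Big(\frac{2\ln N\cdot200k\Lambda}{B}\Big)^{1/2}\le\frac\delta4 .$$

The row gives a reading with probability $1/2$, independently of $Z$, and the reading is $w(i)\pm Z$. Score the row $+1$ for a reading within $\delta$, $-1$ for any other reading, and $0$ for no reading. The scores are independent and have mean at least $1/4$. By Hoeffding's inequality their sum is nonpositive with probability at most $e^{-R/32}\le1/(100n)$. A union bound over keys finishes the proof. ∎

## 5 Estimators

**Decoding.** Let $D_i(r)$ be the set of $v\in Q$ such that more than half of the readings $Y$ of key $i$ satisfy $\|Y-v\|_r\le\delta$. These finite sets grow with $r$. Let $\hat w(i)$ be a member of the smallest nonempty one, or $0$ if all are empty. Put $\hat f_i=f(\hat w(i))$. This rule needs no estimate of $F$.

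**Theorem 5.1.** *Let $0<\eta\le1/2$ and $K\ge\kappa(\eta)$. Fix the data and $\tau>0$ with $\tau\ge F/k$. With probability at least $0.97$, every key satisfies*
$$\max\{f_i,\hat f_i\}<\tau u(i)\qquad\text{or}\qquad(1-\eta)f_i\le\hat f_i\le\frac{f_i}{1-\eta}.\tag{3}$$
*In that event, for every threshold $\theta\ge\tau$, the sample $\{i:\hat f_i\ge\theta u(i)\}$ contains the Poisson sample of the weights $(1-\eta)f_i$ and is contained in that of the weights $f_i/(1-\eta)$.*

*Proof.* Assume the event of Lemma 4.1. Then $w(i)\in D_i(r_i)$, and so $\hat w(i)\in D_i(r_i)$. Two strict majorities share a reading, which gives $\|\hat w(i)-w(i)\|_{r_i}\le2\delta$.

Let $r=\max\{f_i,\hat f_i\}$ and suppose that $r\ge\tau u(i)$. Then $r>r_i$, so
$$\|\hat w(i)-w(i)\|_r\le2\delta<\kappa(\eta)^{-1/2}.$$
By the definition of $\kappa(\eta)$, we must have $\min\{f_i,\hat f_i\}\ge(1-\eta)r$. This proves (3), and both containments follow from (3). ∎

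The seeds do not depend on $f$, so the samples extracted for different functions are coordinated.

**Theorem 5.2.** *Let $0<\varepsilon<1$ and $K\ge1$. There is a linear summary of $O(\varepsilon^{-2}Kd^2\log^5(nM))$ bits, computed separately for each assignment, with the following property. For each data set, each $f$ with $\kappa(\varepsilon/3)\le K$, and each $J\subseteq[n]$, it yields an estimate of $\sum_{i\in J}f_i$ whose error is at most $\varepsilon F$ with probability at least $0.85$. The summary does not depend on $f$ or $J$.*

*Proof.* Put $\eta=\varepsilon/3$ and $k=\lceil10^6/\eta^2\rceil$. The size follows from (2). Let $\hat T=\max_i\hat f_i/u(i)$. If $\hat T=0$, output $0$. Otherwise let $\theta$ be the power of two in $[10\hat T/k,20\hat T/k)$, and output
$$\sum_{i\in J}a_\theta(\hat f_i,u(i)).$$

If $F=0$, apply Theorem 5.1 with $\tau$ below the least positive value of $f$ on $Q$. Then (3) forces every $\hat f_i$ to be zero.

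If $F>0$, apply it with $\tau=F/k$. The quantity $T=\max_if_i/u(i)$ satisfies
$$\Pr[T>50F]\le\sum_i\frac{f_i}{50F}=0.02,\qquad\Pr[T<F/5]\le\prod_ie^{-5f_i/F}<0.01.$$
Suppose that (3) holds and $F/5\le T\le50F$. Then $F/10\le\hat T\le100F$. Hence $\theta$ is one of at most $11$ fixed powers of two in $[F/k,2000F/k)$. By (3) and the monotonicity of $a_\theta$, the output lies between
$$\sum_{i\in J}a_\theta\big((1-\eta)f_i,u(i)\big)\qquad\text{and}\qquad\sum_{i\in J}a_\theta\big(f_i/(1-\eta),u(i)\big).$$

For each of these fixed thresholds, both sums have mean within $2\eta F$ of $\sum_{i\in J}f_i$ and variance at most $2\theta F\le4000F^2/k$. By Chebyshev's inequality, all of these at most $22$ sums are within $\eta F$ of their means, except with probability at most $0.088$. The error is then at most $3\eta F$. The total failure probability is below $0.15$. ∎

For a fixed $f$, the free random string can be removed nonuniformly by Newman's argument [20]. The output depends only on the final weights, $J$ and $\omega$. A union bound therefore gives a list of $O(dn\log(M+1))$ strings from which a random choice succeeds with probability at least $2/3$ on every input. It suffices to store an index into the list.

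## 6 Lower bounds

We turn a short path into a hard distribution. Each step of the path is hidden among other keys that receive the same step, and shorter steps are hidden among more keys.

**Lemma 6.1.** *Let $0<\varepsilon\le1/8$. Let $z=x+\sum_{j=1}^t\sigma_jy_j$, where $\sigma_j=\pm1$ and $x,z,y_1,\dots,y_t\in\{0,\dots,M'\}^d$. Put $r=\max\{f(x),f(z)\}$ and suppose that $\min\{f(x),f(z)\}<(1-3\varepsilon)r$. Let*
$$c_j=\sqrt{f(y_j)/r+1/n},\qquad L=\sum_jc_j.$$
*Then every $\varepsilon$-accurate one-pass $s$-bit algorithm for final weights in $\{0,\dots,M'\}$ has*
$$s\ge\frac{\varepsilon}{768L^2}.$$
*If all $\sigma_j=1$, this holds for insertion-only streams. If in addition $x=0$, it holds for $p$-pass algorithms with $ps$ in place of $s$.*

*Proof.* We treat all cases together, with $p=1$ in the first two.

*The distribution.* Let $q_j=\varepsilon/(6nc_jL)$. Since $1/n\le c_j^2$, we have $\sum_jq_j\le\varepsilon/6$. Independently give each key $i$ an owner $O_i$, equal to $j\in[t]$ with probability $q_j$ and to $0$ otherwise. Let $X_{ji}$ be an independent fair bit if $O_i=j$, and zero otherwise.

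The stream has $t$ segments. Segment $j$ adds $\sigma_jy_j$ to each key $i$ with $X_{ji}=1$. Let $\Pi$ list the memory states at the ends of all segments in all passes.

*Each segment reveals little.* Given $O$, the rows $X_j=(X_{ji})_i$ are independent. Hence
$$I(X_j;\Pi\mid O,\omega)\le I(X_j;\Pi\mid X_{-j},O,\omega)\le ps.\tag{4}$$
For the last inequality, apply the chain rule to the states in order. Given $X_{-j}$, $\omega$ and the earlier states, only the $p$ states that end segment $j$ can depend on $X_j$.

Fix $i$, the other owners $O_{-i}$, and $\omega$. For $U\subseteq[t]$, let $P^i_U$ be the law of $\Pi$ when we set $X_{ji}=\mathbf 1[j\in U]$ and draw the other columns as above. The segments are independent, so these laws have the product form of Lemma 3.2.

Given $O$, the entries of $X_j$ are independent too. Therefore
$$ps\ge\sum_iI(X_{ji};\Pi\mid O,\omega)\ge q_j\sum_i\mathsf E\,h^2(P^i_\emptyset,P^i_{\{j\}}),$$
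where the expectation is over $O_{-i}$ and $\omega$. Divide by $nq_j$, sum over $j$, and apply Lemma 3.2. For some key $i$,
$$\mathsf E\,h^2(P^i_\emptyset,P^i_{[t]})\le4\sum_j\frac{ps}{nq_j}=\frac{24\,psL^2}{\varepsilon}.\tag{5}$$

*The two extremes can be distinguished.* Append a final segment. It adds $x$ to key $i$, and it adds $y_j$ to every other key whose owner $j$ has $\sigma_j=-1$. This segment is determined by $i$ and $O_{-i}$, and it is empty in the multi-pass case.

Key $i$ ends at $x$ if $U=\emptyset$ and at $z$ if $U=[t]$. Any other key with owner $j\ge1$ ends at $0$ or $y_j$ with equal probability, and the remaining keys end at $0$. So all final weights are allowed. The expected contribution of the keys other than $i$ to $F$ is at most
$$n\sum_j\frac{q_j}2f(y_j)\le\frac{\varepsilon r}{12L}\sum_jc_j=\frac{\varepsilon r}{12}.$$
This contribution exceeds $\varepsilon r$ with probability at most $1/12$.

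Consider the event that the output is at least $(1-\varepsilon)r$. When key $i$ ends at the endpoint with the larger value of $f$, we have $F\ge r$, and the event has probability at least $2/3$. At the other endpoint, $F<(1-2\varepsilon)r$ with probability at least $11/12$. Since $(1+\varepsilon)(1-2\varepsilon)<1-\varepsilon$, the event then has probability at most $1/3+1/12$.

Given $O_{-i}$ and $\omega$, the output is generated from $\Pi$ in the same way in both cases. Thus $\mathsf E\,\mathrm{TV}(P^i_\emptyset,P^i_{[t]})\ge1/4$, and the left side of (5) is at least $1/32$. ∎

**Theorem 6.2.** *Let $0<\varepsilon\le1/8$, and let $\kappa$ be defined for $f$, $n$ and $M$.*

*(a) Every $\varepsilon$-accurate one-pass algorithm for streams with deletions and final weights in $\{0,\dots,M\}$ uses at least $\varepsilon\,\kappa(3\varepsilon)/768$ bits.*

*(b) Every $\varepsilon$-accurate one-pass algorithm for insertion-only streams with weights at most $nM$ uses at least $\varepsilon\,\kappa(6\varepsilon)/1536$ bits.*

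*Proof.* For (a), apply Lemma 6.1 to a shortest path that attains $\kappa(3\varepsilon)$.

For (b), let $x-v=\sum_{j=1}^t\sigma_jy_j$ attain $\kappa(6\varepsilon)=L^{-2}$, and put $r=f(x)$. Moving the negative terms to the other side defines
$$z=x+\sum_{\sigma_j=-1}y_j=v+\sum_{\sigma_j=1}y_j.\tag{6}$$
Since $t\le L\sqrt n\le\sqrt{n+1}$, the entries of $z$ are at most $(t+1)M\le nM$.

If $f(z)<(1-3\varepsilon)r$, apply Lemma 6.1 to the path from $x$ to $z$, whose length is at most $L$. Otherwise $f(z)\ge r/2$, and
$$f(v)<(1-6\varepsilon)r\le(1-3\varepsilon)^2r\le(1-3\varepsilon)f(z).$$
Apply the lemma to the path from $v$ to $z$, whose length at scale $f(z)$ is at most $\sqrt2L$. Both paths use only insertions. ∎

Theorems 5.2 and 6.2(b) together answer the second question of the introduction.

**Corollary 6.3.** *Let $0<\varepsilon<1$. Suppose that $f$ has an $(\varepsilon/18)$-accurate one-pass $s$-bit algorithm for insertion-only streams with weights at most $nM$. Then, for final weights in $\{0,\dots,M\}$, the summary of Section 4 with $O(s\,\varepsilon^{-3}d^2\log^5(nM))$ bits has the guarantees of Theorem 5.2, and of Theorem 5.1 with $\eta=\varepsilon/3$. In particular it supports dispersed weights, deletions, sampling and subpopulation queries.*

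## 7 Multiple passes

With a second pass, the first only needs to identify the keys that matter. It then suffices to tell a weight vector from zero, and $\kappa_0$ replaces $\kappa$. The two bounds below differ by a square.

**Theorem 7.1.**

*(a) Two passes and $O(\varepsilon^{-2}\kappa_0d^2\log^5(nM))$ bits suffice for the estimation guarantee of Theorem 5.2 for a given $f$, even with deletions.*

*(b) Every $\frac18$-accurate $p$-pass $s$-bit algorithm for insertion-only streams with weights at most $nM$ has $ps=\Omega(\sqrt{\kappa_0})$.*

*Proof.* (a) In the first pass build the summary with $K=2\kappa_0$ and with $k$ as in Theorem 5.2. Let $H(\theta)$ be the set of keys $i$ for which more than half of the readings $Y$ have $\|Y\|_{\theta2^{-\ell(i)}}\ge2\delta$. These sets are nested. Choose the largest one with at most $1800Kk\Lambda$ keys, or the empty set if there is none. Compute the exact weights of its keys in the second pass. Put $\hat f_i=f_i$ for these keys and $\hat f_i=0$ for the others.

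Assume the event of Lemma 4.1. Every $i\in H(\tau)$ has $\|w(i)\|_{r_i}\ge\delta$. So $|H(\tau)|\le200k\Lambda/\delta^2=1800Kk\Lambda$, and the chosen set contains $H(\tau)$. If $f_i\ge\tau u(i)$, then
$$\|w(i)\|_{r_i}\ge\|w(i)\|_{f_i}\ge K^{-1/2}=3\delta,$$
and hence $i\in H(\tau)$. Thus (3) holds, and the proof of Theorem 5.2 applies.

(b) Let $x=\sum_j\sigma_jy_j$ attain $\kappa_0=L^{-2}$, and put $r=f(x)$. Since $s\ge1$, we may assume that $L\le1/8$. Let $y^+$ and $y^-$ be the sums of the $y_j$ with positive and with negative sign. Then $x+y^-=y^+$. As in Theorem 6.2, all entries are at most $nM$.

Suppose that $f(y)\ge Lr$ for some $y\in\{y^+,y^-\}$. At scale $f(y)$, the insertion-only path from $0$ to $y$ has length at most $L/\sqrt L=\sqrt L$. Lemma 6.1 gives $ps=\Omega(1/L)$.

Otherwise we reduce from two-party set disjointness on $m=\lfloor1/(2L)\rfloor\le n$ keys, which needs $\Omega(m)$ bits of randomized communication [17]. Alice adds $x$ to each key in her set. Bob adds $y^-$ to each of the $m$ keys outside his set. If the sets intersect, then $F\ge r$. If they are disjoint, every key ends at $0$, $y^-$ or $y^+$, so $F\le mLr\le r/2$. The algorithm distinguishes these cases, and simulating it takes $O(ps)$ bits. ∎

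## 8 Zero-one laws and particular aggregates

### 8.1 Zero-one laws

Fix $d$ and $f$. Call $f$ *tractable* if, for every fixed $\varepsilon>0$, it has $\varepsilon$-accurate algorithms with $(nM)^{o(1)}$ bits as $nM\to\infty$. Let $\kappa^*(M,\varepsilon)$ and $\kappa_0^*(M)$ be defined like $\kappa(\varepsilon)$ and $\kappa_0$, but without the term $1/n$ in the step lengths. They do not depend on $n$, and they may be infinite.

**Theorem 8.1.** *For every fixed $d$ and every nonzero $f:\mathbb N^d\to\mathbb R_{\ge0}$ with $f(0)=0$, the following hold both with and without deletions.*

*(a) $f$ is tractable in one pass if and only if $\kappa^*(M,\varepsilon)=M^{o(1)}$ for every fixed $\varepsilon\in(0,1)$.*

*(b) $f$ is tractable in a constant number of passes if and only if $\kappa^*_0(M)=M^{o(1)}$. In that case two passes suffice.*

The condition in (b) is an approximate triangle inequality: whenever $x=\sum_j\pm y_j$ with all vectors in $Q$,
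$$\sqrt{f(x)}\le M^{o(1)}\sum_j\sqrt{f(y_j)}.$$

*Proof.* The starred quantities are nondecreasing in $M$ and bound the unstarred ones from above. Sufficiency follows from Theorems 5.2 and 7.1(a).

For necessity, we first show that any representation $x-v=\sum_{j=1}^t\sigma_jy_j$ with $x,v,y_j\in Q$ can be pruned to fewer than $t_0=(2dM+1)^d$ terms. The terms and the extra vector $v-x$ sum to zero, and each has maximum norm at most $M$. By the Steinitz lemma [12], such vectors can be ordered so that every partial sum has maximum norm at most $dM$. If $t\ge t_0$, two of the partial sums of $0,1,\dots,t$ vectors coincide. This splits the vectors into two nonempty groups with sum zero. Delete the group that omits the extra vector, and repeat.

Now suppose that a starred quantity is at least $M^a$ for some $a\in(0,1]$ and infinitely many $M$. For such $M$ take $n=t_0^2M$. Restoring the term $1/n$ lengthens a pruned path by at most $t_0/\sqrt n=M^{-1/2}$. The unstarred quantity is therefore at least $M^a/4$. Since $n$ is polynomial in $M$, Theorem 6.2(b) or Theorem 7.1(b) gives a polynomial lower bound for insertion-only streams. ∎

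### 8.2 Maximum, minimum, range and quantiles

For the class of functions that contains the main aggregates of [10], the dichotomy is sharper.

**Corollary 8.2.** *Let $f\ge0$ be a fixed function built from the $d$ weights by minima, maxima and rational linear combinations. If $f(x+y)=f(x)$ for all $x,y\in\mathbb N^d$ with $f(y)=0$, then $\kappa(\varepsilon)=O(1/\varepsilon)$. Otherwise one-pass estimation needs $\Omega(n)$ bits, for some constant accuracy and insertion-only streams with bounded weights.*

*Proof.* In the second case, apply Lemma 6.1 to the single step from $x$ to $x+y$, which has length $n^{-1/2}$.

For the first case, note that $f$ extends to a homogeneous Lipschitz function on the nonnegative orthant. The orthant is a finite union of rational cones on which $f$ is linear. Write $y\in\mathbb N^d$ as a nonnegative rational combination of the generators of its cone. Let $y'$ be the part that uses generators with positive $f$. Then $|y'|=O(f(y))$ and $f(y-y')=0$.

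By homogeneity the invariance assumption holds for rational vectors, so $f(x+y)=f(x+y')$. Hence $|f(x+y)-f(x)|\le Cf(y)$ for a constant $C$.

Take a path of length $L$ that attains $\kappa(\varepsilon)$, and apply this inequality along both sides of (6). We get
$$\varepsilon f(x)<f(x)-f(v)\le C\sum_jf(y_j)\le Cf(x)L^2,$$
so $\kappa(\varepsilon)\le C/\varepsilon$. ∎

The maximum and the range fall in the first case. The $\ell$th largest weight for $\ell\ge2$, which includes the minimum, falls in the second. So does the one-sided difference $\max\{w_1-w_2,0\}$.

### 8.3 Powers of seminorms

**Corollary 8.3.** *Let $f(x)=\|x\|^\alpha$ for any seminorm on $\mathbb Z^d$. Then $\kappa(\varepsilon)\le4/\varepsilon^2$ for $0<\alpha\le2$, and $\kappa(\varepsilon)\le(\alpha/\varepsilon)^2n^{1-2/\alpha}$ for $\alpha\ge2$.*

*Proof.* For $\alpha<2$ the function $\|\cdot\|^{\alpha/2}$ is a seminorm, so it suffices to treat $\alpha\ge2$. Normalize so that $f(x)=1$. A path from $x$ to a vector $v$ with $f(v)<1-\varepsilon$ has $\sum_j\|y_j\|\ge1-(1-\varepsilon)^{1/\alpha}\ge\varepsilon/\alpha$. Now use $\sqrt{a^\alpha+1/n}\ge a\,n^{1/\alpha-1/2}$, which holds for all $a\ge0$. ∎

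This recovers the exponent $1-2/\alpha$ of the high frequency moments [15]. It also covers the 2-adic absolute value, which is the nearly periodic example handled separately in [7].

Vector weights cannot be classified one direction at a time. For fixed $\alpha>2$, let
$$f(w)=\min\{1,|w_1-\sqrt2\,w_2|\}^\alpha.$$
On the positive multiples of any fixed nonzero vector, $f$ lies between two positive constants, so each such restriction has bounded sensitivity.

Now let $a$ be the largest power of $\sqrt2-1$ that is at most $n^{-1/\alpha}$. Then $a=|y_1-\sqrt2y_2|$ for a vector $y\in\mathbb N^2$ with entries at most $1/a$. Taking $\lceil1/a\rceil$ steps $y$ from $0$ reaches a vector with $f=1$ and entries $O(n^{2/\alpha})$. This path has length $O(n^{1/\alpha-1/2})$. With Corollary 8.3 we get $\kappa(\varepsilon)=\Theta(n^{1-2/\alpha})$ for fixed $\varepsilon$ and $M\ge n$.

## 9 Conclusion

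Up to the stated losses in the parameters, a sum aggregate of unaggregated data has only one obstruction to a small summary: a short path that changes the value of $f$. When there is no such path, coordinated per-assignment sketches give both the estimate and a weighted sample.

Several questions remain. We have not determined the best dependence on $\varepsilon$, $d$ and the logarithms, or whether the insertion-only lower bound holds with $M$ in place of $nM$. The multi-pass bounds differ by a square. Finally, our decoder searches the whole weight domain, and it would be useful to know which functions admit a fast one.
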